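# The Delay Cost of Greedy and Monotone Energy Management Policies at Low SNR

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider an energy harvesting sensor node with a data queue, a finite battery and independent *iid* data and energy arrivals. The greedy policy is known to minimize mean delay when the rate is linear in the energy, which is the usual low SNR approximation. We determine how far this extends to the Gaussian rate function. Let $\varepsilon\le1$ be the SNR obtained by spending a full battery in one slot. Let $R$ be the ratio of the battery capacity to the mean harvest, and let $N=\varepsilon R$. We assume that the traffic has a finite second moment and that the load is at most a fixed fraction of an explicit stability threshold. Then the worst case ratio of the greedy delay to the optimal delay is of order $1+N$. For the best policy that is nondecreasing in both queue length and stored energy, it is of order $(1+N)^{1/3}$. The greedy policy with a suitable power cap attains this order. Thus both ratios are unbounded at every positive SNR, however small. The lower bounds come from light traffic examples. They have versions for larger batteries and for constant harvesting.

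## I. INTRODUCTION

A sensor node that lives on harvested energy must decide in each slot how much of its battery to spend. Fast transmission shortens the data queue, but it uses more energy per bit and may leave the node waiting for a recharge. A delay optimal policy can be computed by dynamic programming, but this needs the statistics of the traffic and of the energy source. It is therefore useful to know how much is lost by a simple policy.

Sharma, Mukherji, Joseph and Gupta [1] showed that nothing is lost when the rate function is linear. In that case the Greedy policy, which sends as much as the battery allows, minimizes mean delay. The Gaussian rate function is nearly linear near zero, so they interpreted this as optimality at low SNR. For concave rate functions their simulations favour Greedy at low load. For higher loads they proposed a heuristic, called MTO, with the unusual feature that it may spend *less* energy when the queue is *longer*.

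We now review the related work. Optimal service rates are nondecreasing in the backlog in many queueing models ([2]), including links with a permanent energy supply ([3]). Sayedana and Mahajan [4], whose work is closest to ours, showed that monotonicity can fail under energy harvesting. They use a discounted model with small discrete buffers, and treat monotonicity in the queue and in the battery separately. In their numerical examples monotone policies lose about 5–13% and Greedy loses up to about 86%. Delay minimization is also studied in [5], for an offline model, and in [6], through closed form power control. We know of no earlier result on how large the delay loss of Greedy or of monotone policies can be.

More is known for the throughput of a node that always has data. Shaviv and Özgür [7] showed that a simple monotone policy is within a constant factor of optimal for every *iid* source and every battery size. Wang, Zibaeenejad, Jing and Chen [8] found the exact battery size below which Greedy maximizes throughput.

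In this paper we show that delay behaves very differently. Let the rate function be $\frac12\log(1+\beta t)$ and the battery capacity be $\bar e$. Let $Y$ be the harvest in a slot, truncated at $\bar e$. Call a policy *monotone* if the energy it spends is nondecreasing in both the queue length and the stored energy. Suppose first that $\beta\bar e\le1$, and put $N=\beta\bar e^2/\mathbb E[Y]$. For *iid* inputs satisfying the load and moment conditions (4) below, we prove the following.

- The worst case delay ratio of Greedy is of order $1+N$, and it tends to one as $N\to0$. Thus a uniform guarantee for Greedy depends on $N$ and not on the SNR alone.
- The worst case ratio of the best monotone policy is of order $(1+N)^{1/3}$, even if the policy is chosen with full knowledge of the statistics.
- For large $N$ this order is attained by capping the energy spent by Greedy at $(\bar e\,\mathbb E[Y]/\beta)^{1/3}$. The cap does not depend on the traffic.

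The examples behind the lower bounds can have arbitrarily low SNR and arbitrarily low load. So they lie in both of the regimes where [1] recommends Greedy. In these examples, the policy that beats every monotone policy is MTO with different constants. For $\beta\bar e>1$ the lower bounds still hold, with $N$ replaced by $1/(\beta\,\mathbb E[Y])$.

Section II gives the model. Section III proves the lower bounds, and Section IV proves the matching upper bounds. Section V treats a constant energy source. Section VI concludes the paper. The appendix contains the proofs of two lemmas.

## II. MODEL AND NOTATION

We use the slotted model of [1] with a finite battery. We measure energy in units of $\bar e$, and data in units of $\bar e$ times the slope of the rate function at zero. The battery capacity is then 1, and energy $t$ sends

$$g(t)=\varepsilon^{-1}\ln(1+\varepsilon t),\qquad \varepsilon=\beta\bar e,$$

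units of data in a slot. Let $f=g^{-1}$. The queue length $q_k$ and the stored energy $E_k$ evolve as

$$q_{k+1}=(q_k-g(T_k))^++X_k,\tag{1}$$

$$E_{k+1}=\min(E_k-T_k+Y_k,\,1),\tag{2}$$

where $0\le T_k\le E_k$ and $(q_0,E_0)=(0,1)$. The data arrivals $\{X_k\}$ and the harvests $\{Y_k\}$ are independent nonnegative *iid* sequences. Truncating $Y_k$ at 1 does not change (2), so we assume $Y_k\le1$. We write $r_k=\min(q_k,g(T_k))$ for the data sent in slot $k$ and $b_k=q_k-r_k$ for the data left behind. Put

$$\lambda=\mathbb E[X]>0,\quad \mu=\mathbb E[Y]>0,\quad R=1/\mu,\quad \bar\varepsilon=\max(1,\varepsilon),\quad N=\varepsilon R/\bar\varepsilon^{\,2}.$$

Thus $N=\varepsilon R$ if $\varepsilon\le1$, and always $N\le R/\bar\varepsilon$.

The energy lost to the curvature of $g$ is $\ell(t)=t-g(t)$. For $u\ge0$ we have $u-\ln(1+u)\ge u^2/(2+2u)$ and $\ln(1+u)\ge 2u/(2+u)$. Hence

$$\frac t4\min(\varepsilon t,1)\ \le\ \ell(t)\ \le\ \frac{\varepsilon t}{2}\,g(t).\tag{3}$$

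A policy $\pi$ chooses $T_k$ from the inputs before slot $k$, possibly with independent randomization. Its cost is

$$J(\pi)=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\mathbb E[q_k],$$

and $J^*=\inf_\pi J(\pi)$. By Little's law, a ratio of costs is a ratio of mean delays.

A policy is *monotone* if $T_k=T(q_k,E_k)$ for a measurable function $T$ that is nondecreasing in each argument. An example is the capped greedy policy $G_s$, defined for $0<s\le1$ by

$$T_k=\min(f(q_k),E_k,s).$$

Greedy is $G=G_1$. The throughput optimal policy of [1], which spends the smaller of $E_k$ and a constant, is also monotone.

For the upper bounds we fix $\rho\in(0,1)$ and assume

$$\varepsilon\le1,\qquad \lambda\le\rho\,g(1)\,\mu,\qquad \mathbb E[X^2]<\infty.\tag{4}$$

The number $g(1)\mu$ is the smallest value, over sources with mean $\mu$, of the stability threshold $\mathbb E[g(Y)]$ obtained for Greedy in [1]. It is at least $\mu/(1+\varepsilon/2)$, while no policy is stable for $\lambda>\mu$.

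## III. LOWER BOUNDS

In this section $\varepsilon>0$ is arbitrary. We compare monotone policies with the policy $M$ given by

$$T_k=\min\Big(f(q_k),\ E_k,\ \mu+\frac{(E_k-q_k)^+}{\varepsilon}\Big).\tag{5}$$

This is the MTO policy of [1, eq. (7)] with different constants. It is nondecreasing in $E_k$ but not in $q_k$. It slows down when the battery is only just sufficient for the backlog.

We say that the traffic is *$(p,\xi)$-traffic* if $X_k$ is distributed as $\xi$ with probability $p$ and is zero otherwise. The following lemma is proved in the appendix.

**Lemma 1** Fix $\varepsilon$, the law of $Y$, and a random variable $\xi$ with values in $(0,1-2\varepsilon\mu]$. Then for $(p,\xi)$-traffic

$$\limsup_{p\to0}\frac{J(M)}{p}\le 1+\mathbb E\Big[\frac{3\varepsilon}{1-\xi}\Big].$$

A batch of size $1/2$ should be sent quickly. A batch of size close to 1 should be sent slowly, because otherwise the battery runs out. The next lemma shows that a monotone policy cannot do both.

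**Lemma 2** Let $0<\bar\varepsilon s\le2^{-10}$, $\delta=\varepsilon s$ and $b\ge0$. Run a monotone policy over slots $0,\dots,m-1$, first from the state $(b+\frac12,e)$ and then from the state $(b+1-\delta,e)$. Suppose that before its last slot each run receives no data and harvests at most $\delta$. Suppose also that either $e=1$ or this harvest is zero. Then at least one of the following holds.

(i) The second run has queue length at least $\delta$ in every slot.

(ii) The first run has queue length at least $1/8$ in each of its slots $j\le2^{-10}/s$.

**Proof:** Suppose the queue length of the second run is below $\delta$ in some slot $n$. Let $T_0,T_1,\dots$ be the energies spent in that run. The queue length minus the stored energy starts at $b+1-\delta-e$. In slot $j$ it grows by at least $\ell(T_j)$ minus the harvest. Therefore

$$(1-e)+\sum_{j<n}\ell(T_j)<3\delta .$$

In particular $e>1/8$, and by (3),

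$$\sum_{j<n}T_j\min(\varepsilon T_j,1)<12\delta.\tag{6}$$

Thus $T_0<12\delta$ or $T_0^2<12s$. In both cases $T_0<1/8$.

Let $u=T(b+\frac12,e-\frac18)$. Before slot $n$ the second run sends more than $1-2\delta$ units of data, so it spends more than $1/8$. Consider its slots that begin with less than $1/8$ spent so far. Together they spend at least $1/8$. Each begins in a state that is at least $(b+\frac12,e-\frac18)$ in both coordinates, so each spends at least $u$. Now (6) gives $\min(\varepsilon u,1)<96\delta<1$, and hence $u<96s$.

Every state of the first run is at most $(b+1-\delta,e)$ in both coordinates. So this run spends at most $T_0<1/8$ in any slot. Once it has spent $1/8+\delta$, its stored energy stays at most $e-1/8$, and it spends at most $u$ per slot. Before a slot $j\le2^{-10}/s$ it has therefore spent at most

$$\tfrac14+\delta+96sj<\tfrac38 .$$

Since $g(t)\le t$, it has sent less than $3/8$. This proves (ii). ∎

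**Theorem 1** There is an absolute constant $c>0$ with the following property. Let $\varepsilon>0$, $N\ge2^{30}$ and $P[Y=1]=1-P[Y=0]=1/R$.

(a) There is a constant $\xi\in(0,1)$ such that, for $(p,\xi)$-traffic with $p$ small enough, $J(G)\ge cN\,J(M)$.

(b) There is a two-valued $\xi\in(0,1)$ such that, for $(p,\xi)$-traffic with $p$ small enough, every monotone policy $\pi$ has $J(\pi)\ge cN^{1/3}J(M)$.

**Proof:** Let $p\le\mu$ and $m=\lceil R/4\rceil$. Let $A_k$ be the event that $X_k>0$ and $X_i=Y_i=0$ for all $k<i<k+m$. Then

$$P[A_k]\ge p\,\big(1-(m-1)(p+\mu)\big)\ge p/2 .$$

The windows $\{k+1,\dots,k+m\}$ for which $A_k$ occurs are disjoint. Also, $(b_k,E_{k+1})$ is independent of $X_k$ and of all inputs after slot $k$.

For a monotone policy $\pi$, let $D(q,e)$ be the sum of the first $m$ queue lengths when it starts from $(q,e)$ and receives no input. Counting only the cost inside the windows gives

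$$J(\pi)\ge\frac p2\,\inf_{b\ge0,\ 0\le e\le1}\mathbb E[D(b+\xi,e)].\tag{7}$$

(a) Take $\delta=\min(\varepsilon,1)/8$ and $\xi=1-\delta$. Then $\varepsilon/\delta=8\bar\varepsilon$. Since $R/\bar\varepsilon\ge N\ge16$, we have $\delta\ge2\varepsilon\mu$. So Lemma 1 gives $J(M)\le26\bar\varepsilon p$ for small $p$.

By (3), $\xi-g(1)=\ell(1)-\delta\ge\delta$. Thus Greedy empties the battery at once and is left with a backlog of at least $\delta$. By (7),

$$J(G)\ge p\,\delta R/8=p\,\bar\varepsilon N/64 .$$

(b) Take $w=N^{-1/3}$, $s=w/\bar\varepsilon$ and $\delta=\varepsilon s$. Let

$$P[\xi=\tfrac12]=1-w,\qquad P[\xi=1-\delta]=w.\tag{8}$$

We have $sR\ge wN\ge2$, so $\delta\ge2\varepsilon\mu$. The bound in Lemma 1 is at most $1+6\varepsilon+3w/s\le10\bar\varepsilon$. Hence, for small $p$,

$$J(M)\le11\bar\varepsilon p.\tag{9}$$

Fix $b$ and $e$, and apply Lemma 2 with zero harvest. In case (i),

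$$\mathbb E[D(b+\xi,e)]\ge w\delta m\ge\frac{w^2N\bar\varepsilon}{4}=\frac{\bar\varepsilon}{4w}.$$

In case (ii), since $m\ge1/(2s)$, the queue length is at least $1/8$ in at least $2^{-10}/s$ slots. So

$$\mathbb E[D(b+\xi,e)]\ge(1-w)\,\frac{2^{-13}}s\ge2^{-14}\,\frac{\bar\varepsilon}{w}.$$

By (7), $J(\pi)\ge2^{-15}p\,\bar\varepsilon N^{1/3}$. Comparing this with (9) completes the proof. ∎

For this Bernoulli source, the threshold of [8] says that Greedy maximizes throughput exactly when $\varepsilon(R-1)\le1$. So at low SNR the product $\varepsilon R$ appears in both problems. However, the throughput of Greedy is always within a factor $1+\varepsilon/2$ of optimal, while its delay ratio can be arbitrarily large.

## IV. UPPER BOUNDS

We now show that both exponents in Theorem 1 are the best possible, over all inputs satisfying (4). We assume (4) throughout this section, so $N=\varepsilon R$. The letter $C$ denotes constants that depend only on $\rho$ and may change from line to line.

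Fix a cap $s\in(0,1]$ and put

$$a=s/g(s),\qquad\kappa=a-1,\qquad d=\mu-a\lambda .$$

By concavity, $t\le a\,g(t)$ for $t\le s$, and $a\le1/g(1)$. With (3) and (4) this gives

$$\kappa\le\varepsilon s/2,\qquad a\le3/2,\qquad 0<1/d\le CR,\qquad R\lambda\le1.\tag{10}$$

We will compare both $G_s$ and an arbitrary policy with a reference queue in which each unit of data costs energy $a$. It is defined by

$$V_0=0,\qquad W_k=(V_k-Y_k)^+,\qquad V_{k+1}=W_k+aX_k .$$

The sequence $W_k$ satisfies Lindley's recursion. Hence it increases in distribution to

$$W=\sup_{n\ge0}\sum_{i=1}^n(aX_i-Y_i)$$

(see [9]). Consequently $\mathbb E(V_k-1)^+$ increases to

$$Q=\mathbb E(W+aX-1)^+,$$

where $X$ is independent of $W$. Note that $\mathbb E(W-1)^+\le Q$.

The next lemma collects standard facts. Part (b) is a bound of Kingman's type, and part (c) is the "new worse than used" property of $W$ (see [9], [10]). Proofs are in the appendix.

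**Lemma 3** (a) Let $\tau$ be a stopping time, that is, $\{\tau=k\}$ is determined before the inputs of slot $k$. On $\{\tau<\infty\}$, count the slots from $\tau$ up to and including the first $t\ge\tau$ with $W_t=0$. Given the past, this count has mean at most $(V_\tau+1)/d$.

(b) $\mathbb E[W]\le CR(\mathbb E[X^2]+\lambda)$. In particular $Q<\infty$.

(c) $P[W\ge x]\,P[W\ge y]\le P[W\ge x+y]$ for $x,y\ge0$.

We next record constraints that every policy obeys.

**Lemma 4** Under any policy, for $0\le j<t$,

$$b_t\ \ge\ \sum_{k=j}^{t-1}X_k-\sum_{k=j+1}^{t-1}Y_k-1+\frac\varepsilon4\sum_{i=j+1}^tr_i^2.\tag{11}$$

Moreover,

$$\lambda\le J^*,\qquad R\,\mathbb E[X^2;X>2]\le8J^*,\qquad \mathbb E[X^2]\le10J^*.\tag{12}$$

**Proof:** By (1), $b_t\ge\sum_{k=j}^{t-1}X_k-\sum_{i=j+1}^tr_i$. By (2), $\sum_{i=j+1}^tT_i\le1+\sum_{k=j+1}^{t-1}Y_k$. By (3), $T_i\ge r_i+\varepsilon r_i^2/4$. These three inequalities give (11).

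Since $q_{t+1}=b_t+X_t$, we have $J^*\ge\lambda$. Next,

$$b_t\ge\sum_{k<t}\Big(X_k-1-\sum_{i=k+1}^{t-1}Y_i\Big)^+ .$$

To see this, apply (11) with $j$ the first index whose term is positive, and bound each later term by $X_k$. Jensen's inequality now gives

$$J^*\ge\sum_{n\ge0}\mathbb E(X-1-n\mu)^+\ge\frac R2\,\mathbb E\big[((X-1)^+)^2\big]\ge\frac R8\,\mathbb E[X^2;X>2].$$

Finally, $\mathbb E[X^2]\le2\lambda+\mathbb E[X^2;X>2]$ and $R\ge1$. ∎

The cap delays data, and it can also make the battery overflow while data are waiting. The following lemma bounds both effects.

**Lemma 5** (a) For $s=1$, $J(G)\le\lambda+Q$. In particular $J^*<\infty$.

(b) There is $C_1=C_1(\rho)$ such that $J(G_s)\le2Q+CJ^*/s$ whenever $sR\ge C_1$.

**Proof:** Use the policy $G_s$ and put $Z_k=aq_k+1-E_k$. Let $I_k=1$ if $s<\min(f(q_k),E_k)$, and $I_k=0$ otherwise. Since $T_k\le ar_k$, equations (1) and (2) give

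$$Z_{k+1}\le aX_k+\max(ab_k,\ Z_k-Y_k).$$

We always have $ab_k\le Z_k$. If $I_k=0$, then $b_k=0$ or $T_k=E_k$. In the latter case $ab_k\le aq_k-E_k=Z_k-1\le Z_k-Y_k$. Therefore

$$Z_{k+1}\le\big(Z_k-(1-I_k)Y_k\big)^++aX_k,\qquad b_k\le(Z_k-1)^++I_kq_k.\tag{13}$$

If $s=1$, then $I_k=0$ for all $k$, so $Z_k\le V_k$. This proves (a).

For (b), let $h_n(v)$ be the expected value of $\sum_{t<n}(V_t-1)^+$ when the reference queue starts from $V_0=v$. Then $h_n(0)\le nQ$ and

$$h_n(v)=(v-1)^++\mathbb E\,h_{n-1}\big((v-Y)^++aX\big).$$

Drive two reference queues from $v\ge v'$ with the same inputs. They stay ordered and differ by at most $v-v'$. They coincide after the first slot in which the upper one has $W_t=0$. By Lemma 3(a),

$$0\le h_n(v)-h_n(v')\le(v-v')(v+1)/d .$$

Together with (13), this gives, for $k<n$,

$$\mathbb E\,h_{n-k-1}(Z_{k+1})\le \mathbb E\,h_{n-k}(Z_k)-\mathbb E(Z_k-1)^++\frac\mu d\,\mathbb E\big[I_k(Z_k+a\lambda+1)\big].$$

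Sum over $k<n$, and use $Z_0=0$, (10) and the second part of (13). Writing $J_n=\frac1n\sum_{k<n}\mathbb E[q_k]$, we obtain

$$J_n\le\lambda+Q+\frac Cn\sum_{k<n}\mathbb E[I_k(1+q_k)].\tag{14}$$

If $I_k=1$, then $r_k=g(s)\ge2s/3$. We also have $\sum_{k<n}\mathbb E[r_k]\le n\lambda$. Summing the inequality

$$q_{k+1}^2\le q_k^2-q_kr_k+2q_kX_k+X_k^2$$

gives $\sum_{k<n}\mathbb E[q_kr_k]\le n(2\lambda J_n+\mathbb E[X^2])$. Thus (14) yields

$$J_n\le\lambda+Q+\frac Cs\big(\lambda+\mathbb E[X^2]+\lambda J_n\big).$$

Here $J_n<\infty$ and $\lambda/s\le1/(sR)$. For $sR$ large enough, the term containing $J_n$ on the right is at most $J_n/2$. Now (12) gives (b). ∎

It remains to compare $Q$ with $J^*$. Let $B_k$ be the set of $t>k$ such that $W_i>0$ for all $k<i<t$. It is the rest of the busy period that contains batch $k$. For $t\in B_k$,

$$V_t\le W_k+aX_k+W_k',\qquad\text{where}\quad W_k'=\sup_{t>k}\sum_{i=k+1}^{t-1}(aX_i-Y_i).\tag{15}$$

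The variables $W_k$, $X_k$ and $W_k'$ are independent, and $W_k'$ has the law of $W$.

For $t\ge1$, let $j$ be the last index below $t$ with $W_j=0$. Then $t\in B_k$ exactly when $j\le k<t$, and

$$V_t=a\sum_{k=j}^{t-1}X_k-\sum_{k=j+1}^{t-1}Y_k .$$

So by (11), under any policy,

$$V_t-1\le b_t+\kappa\sum_{k=j}^{t-1}X_k-\frac\varepsilon4\sum_{i=j+1}^tr_i^2.\tag{16}$$

**Theorem 2** Under (4), $J(G)\le(1+CN)J^*$.

**Proof:** Take $s=1$ and any policy $\pi$. Drop the last term of (16), take positive parts and average over $t$. This gives

$$Q\le J(\pi)-\lambda+\kappa\sup_k\mathbb E\big[X_k|B_k|\big].$$

By Lemma 3(a) and (b), (10) and (12),

$$\mathbb E\big[X_k|B_k|\big]\le\frac{\lambda\,\mathbb E[W]+a\,\mathbb E[X^2]+\lambda}{d}\le CRJ^* .$$

Take the infimum over $\pi$, and use $\kappa R\le N$ and Lemma 5(a). ∎

For a smaller cap this argument would give only $Q\le(1+CNs)J^*$, which leads to the exponent $1/2$. We reach $1/3$ by using two further facts. First, a policy can send a batch of size comparable to 1 more cheaply than $G_s$ only by delaying it for about $1/s$ slots. Second, the energy lost on a small batch matters only if the other traffic drains more than half of the battery. By Lemma 3(c), this has probability $O(\sqrt Q)$.

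**Theorem 3** There is $N_0=N_0(\rho)$ such that, if (4) holds, $N\ge N_0$ and $s=N^{-1/3}$, then

$$J(G_s)\le CN^{1/3}J^* .$$

**Proof:** We have $sR\ge N^{2/3}$. So by Lemma 5(b) it is enough to show that $Q\le CJ/s$ for every policy with finite cost $J$. We may assume $s\le1/256$. Put $m=\lfloor1/(256s)\rfloor$, so that $m\ge1/(512s)$.

Let the policy serve data in order of arrival. Call batch $k$ *small* if $X_k\le1/4$ and *large* if $X_k>2$. Call any other batch *fast* if at least $1/8$ units of it are sent in slots $k+1,\dots,k+m$, and *slow* otherwise.

Let $r_{i,k}$ be the amount of batch $k$ sent in slot $i$. Then $r_i^2\ge\sum_kr_{i,k}^2$. For a fast batch, the Cauchy–Schwarz inequality gives

$$\frac\varepsilon4\sum_{i=k+1}^{k+m}r_{i,k}^2\ge\frac{\varepsilon}{256m}\ge\varepsilon s\ge\kappa X_k .$$

Hence the term $\kappa X_k$ of a fast batch is cancelled in (16) whenever $t\ge k+m$. The values $t<k+m$ add at most $\kappa m\lambda\le\lambda$ to the time average.

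Let $L_k$ be the number of $t\in B_k$ with $V_t>1$. Summing (16) over the slots with $V_t>1$ and averaging, we get

$$Q\le J+\kappa\,\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E[X_kL_k;\ k\text{ is not fast}].\tag{17}$$

We bound the three remaining kinds of batches in turn.

*Large batches.* We use Lemma 3(a), the bound $\mathbb E[W]\le1+Q$, and then (10) and (12):

$$\mathbb E[X_kL_k;X_k>2]\le\frac{(2+Q)\,\mathbb E[X;X>2]+a\,\mathbb E[X^2;X>2]}{d}\le C(Q+J).\tag{18}$$

*Slow batches.* A slow batch contributes at least $1/8$ to each of $q_{k+1},\dots,q_{k+m}$. Therefore

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}P[k\text{ is slow}]\le\frac{8J}m .$$

Whether $k$ is slow is decided before the inputs of slot $k+m$ arrive. If $k+m\notin B_k$, then $L_k\le m$. Otherwise we apply Lemma 3(a) at time $k+m$, where by (15)

$$V_{k+m}+1\le6+(W_k-1)^++(W_k'-1)^+ .$$

A slow batch has $X_k\le2$, and $X_k$ is independent of $(W_k,W_k')$. Hence

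$$\mathbb E[X_kL_k;\ k\text{ is slow}]\le\Big(2m+\frac{12}d\Big)P[k\text{ is slow}]+\frac{2\lambda Q}d .$$

The upper limit of the time average of the right side is at most

$$C(J+RsJ+Q).\tag{19}$$

*Small batches.* Here $aX_k\le3/8$. So by (15), $L_k>0$ implies $W_k+W_k'>5/8$. Apply Lemma 3(a) at the first $t\in B_k$ with $V_t>1$, and bound $V_t$ by (15). Recall that $W_k$ is stochastically smaller than $W$. With $W'$ an independent copy of $W$, we get

$$\begin{aligned}
\mathbb E[X_kL_k;X_k\le\tfrac14]&\le\frac\lambda d\,\mathbb E\big[W+W'+2;\ W+W'>\tfrac58\big]\\
&\le\frac\lambda d\Big(4P\big[W+W'>\tfrac58\big]+2Q\Big).
\end{aligned}$$

If $W+W'>5/8$, then $W\ge i/16$ and $W'\ge(9-i)/16$ for $i=\min(9,\lfloor16W\rfloor)$. We use Lemma 3(c) twice and then Markov's inequality:

$$P\big[W+W'>\tfrac58\big]\le10\,P\big[W\ge\tfrac9{16}\big]\le10\,P\big[W\ge\tfrac98\big]^{1/2}\le10\sqrt{8Q}.$$

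Thus

$$\mathbb E[X_kL_k;X_k\le\tfrac14]\le C\big(R\lambda\sqrt Q+Q\big).\tag{20}$$

Substituting (18)–(20) in (17) gives

$$Q\le J+C\kappa\big(J+RsJ+Q+R\lambda\sqrt Q\big).$$

For large $N_0$ we have $C\kappa\le1/4$. Also $C\kappa R\lambda\sqrt Q\le Q/4+C^2(\kappa R\lambda)^2$. Finally, by (10) and $Ns^3=1$,

$$\kappa Rs\le Ns^2=\frac1s,\qquad(\kappa R\lambda)^2\le\kappa^2R\lambda\le Ns^2\lambda\le\frac Js .$$

Since $Q<\infty$, it follows that $Q\le CJ/s$. ∎

We can now state the worst case ratios. Given $\varepsilon\le1$, $R\ge1$ and $\rho\in(0,1)$, let

$$\Gamma_{\rm greedy}=\sup\frac{J(G)}{J^*},\qquad \Gamma_{\rm mon}=\sup\ \inf_{\pi\text{ monotone}}\frac{J(\pi)}{J^*}.$$

Both suprema are over all laws of $X$ and $Y$ that satisfy $\mathbb E[Y]=1/R$ and (4).

**Theorem 4** There are an absolute constant $c>0$ and a constant $C=C(\rho)$ such that, for all $0<\varepsilon\le1$ and $R\ge1$,

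$$c\,(1+\varepsilon R)\le\Gamma_{\rm greedy}\le1+C\varepsilon R,$$

$$c\,(1+\varepsilon R)^{1/3}\le\Gamma_{\rm mon}\le C(1+\varepsilon R)^{1/3}.$$

**Proof:** The examples of Theorem 1 satisfy (4) for small $p$, and $J^*\le J(M)$. This gives the lower bounds for $N\ge2^{30}$. For smaller $N$ they hold because both ratios are at least 1. The upper bound for Greedy is Theorem 2. For monotone policies, use Greedy if $N<N_0$ and Theorem 3 otherwise. ∎

In the original units the cap of Theorem 3 is $\bar eN^{-1/3}=(\bar e\,\mathbb E[Y]/\beta)^{1/3}$. This is the geometric mean of the battery capacity, the mean harvest and the energy that gives unit SNR.

## V. GENERALIZATION TO A CONSTANT SOURCE

The source in Theorem 1 delivers rare full recharges. We now show that the loss of monotone policies is unbounded even when the harvest is the same in every slot. Here we consider only policies with $T_k\le f(q_k)$, which never spend more than is needed to clear the queue. Again $\varepsilon>0$ is arbitrary. Put

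$$N'=R\min(\varepsilon^2,1/\varepsilon)=\varepsilon^2R/\bar\varepsilon^{\,3}.$$

**Theorem 5** There is an absolute constant $c>0$ with the following property. Let $Y\equiv1/R$ and $N'\ge2^{40}$. Then there is a two-valued $\xi$ such that, for $(p,\xi)$-traffic with $p$ small enough, every monotone policy $\pi$ with $T_k\le f(q_k)$ has

$$J(\pi)\ge c\,(N')^{1/4}J(M).$$

**Proof:** Take $w=(N')^{-1/4}$, $s=w/\bar\varepsilon$, $\delta=\varepsilon s$ and $\xi$ as in (8). Then $sR\ge wN'\ge2$, so (9) holds as before.

Let $m=\lceil\delta R\rceil$. The harvest in $m-1$ slots is at most $\delta$, and

$$w\delta m\ge w\delta^2R=w^3N'\bar\varepsilon=1/s .$$

In particular $m\ge1/s$.

A slot with $E_{k+1}<1$ stores its whole harvest $\mu$. Since $E_0=1$, the number of such slots is at most $R$ times the energy spent. The assumption $T_k\le f(q_k)$ gives $T_k\le r_k/g(1)$. So the expected fraction of such slots is at most $Rp/g(1)$, whatever the policy.

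Let $A_k$ now be the event that $E_{k+1}=1$, $X_k>0$ and $X_i=0$ for $k<i<k+m$. For small $p$, the time average of $P[A_k]$ is at least $p/2$. As in Theorem 1, the corresponding windows are disjoint. Given $A_k$ and $b_k$, the batch $X_k$ has the law of $\xi$. By Lemma 2 with $e=1$, the conditional expected cost of the window is at least

$$\min\big(w\delta m,\ (1-w)2^{-13}/s\big)\ge2^{-14}/s .$$

Hence $J(\pi)\ge2^{-15}p\,\bar\varepsilon/w$. Comparing this with (9) proves the theorem. ∎

## VI. CONCLUSIONS

We have determined, up to constants, how far the delay optimality of Greedy for a linear rate function extends to the Gaussian one. For *iid* inputs satisfying (4), Greedy loses a factor of order $1+N$ in the worst case. A power cap reduces this to order $(1+N)^{1/3}$, and no policy that is monotone in both the queue and the battery has a better worst case order. In our examples this barrier is passed by the term $(E_k-q_k)^+$, which [1] introduced as a heuristic.

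The constants have not been optimized, and those in the lower bounds are very small. The examples have light traffic and a batch size matched to the battery. We have not proved matching upper bounds for $\varepsilon>1$ or for the exponent $1/4$ in Theorem 5. Our lower bounds do not cover policies that are monotone in the queue length alone. We also do not claim that the policy (5) is near optimal for general traffic.

## VII. APPENDIX

**Proof of Lemma 1:** First suppose that $M$ starts from $(x,1)$ and no more data arrive. Let $\sigma$ denote the stored energy minus the queue length. Its initial value is $\sigma_0=1-x\ge2\varepsilon\mu$. We claim that, after $y$ units of data have been sent,

$$\sigma\ge\sigma_0(1-3y/4).\tag{21}$$

Suppose (21) holds at the start of a slot that spends $T$ and sends $r=g(T)\le1$. By (5), $\varepsilon T\le\sigma_0/2+\sigma$. By (3), the value of $\sigma$ after transmission and before the harvest is

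$$\sigma-\ell(T)\ge\sigma\Big(1-\frac r2\Big)-\frac{\sigma_0r}4\ge\sigma_0\Big(1-\frac{3(y+r)}4\Big).$$

The harvest can only increase $\sigma$, so (21) follows by induction.

The last display is at least $\sigma_0/4>0$, so no slot empties the battery. Hence each slot either clears the queue or sends at least

$$g\Big(\frac{\sigma_0}{4\varepsilon}\Big)\ge v:=\frac{\sigma_0}{5\varepsilon}.$$

For every harvest sequence, the sum of the queue lengths is therefore at most

$$\sum_{j\ge0}(x-jv)^+\le x+\frac{x^2}{2v}\le1+\frac{3\varepsilon}{1-x}.\tag{22}$$

Now consider $(p,\xi)$-traffic. The system stays in $(0,1)$ for a mean time $1/p$ and then makes an excursion, of length $\tau$ say. We show that the moments of $\tau$ stay bounded as $p\to0$.

Call slot $t$ *good* if $Y_{t-1}\ge\mu/2$. These events are independent, and each has probability at least $\mu/2$ because $Y\le1$. A good slot with a nonempty queue either clears it or sends at least $g(\mu/2)$. While the queue is empty no energy is spent, so at most $2+2R$ good slots pass before the battery is full. Each batch has size at most 1. So there is $K=K(\varepsilon,R)$ such that, at any time in an excursion, the number of good slots so far is at most $K$ times the number of batches so far.

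For $p\le\mu/(4K)$, Hoeffding's inequality now shows that $P[\tau>n]$ decays exponentially in $n$, uniformly in $p$.

A second batch arrives during the excursion with probability at most $p\,\mathbb E[\tau]$. If none arrives, the cost of the excursion is bounded by (22). In any case the cost is at most $\tau^2$. By the Cauchy–Schwarz inequality, the mean cost of an excursion is at most

$$1+\mathbb E\Big[\frac{3\varepsilon}{1-\xi}\Big]+\big(p\,\mathbb E[\tau]\,\mathbb E[\tau^4]\big)^{1/2}.$$

By the renewal reward theorem, $J(M)$ is at most $p$ times this quantity. Letting $p\to0$ completes the proof. ∎

**Proof of Lemma 3:** (a) Let $t^*$ be the first $t\ge\tau$ with $W_t=0$. For $\tau\le t\le t^*$,

$$\sum_{i=\tau}^t(Y_i-aX_i)=V_\tau-V_t+Y_t-aX_t\le V_\tau+1 .$$

The summands have mean $d$. Apply Wald's identity at $\min(t^*,\tau+n)$ and let $n\to\infty$.

(b) Let $\phi(v)=v^2+v$. The function $y\mapsto\phi((v-y)^+)$ is convex and $0\le Y\le1$. Hence

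$$\mathbb E\,\phi((v-Y)^+)\le\phi(v)-\mu\big[\phi(v)-\phi((v-1)^+)\big].$$

The bracket equals $2v$ for $v\ge1$ and is at least $v$ for $v<1$. Adding $aX$ to $(v-Y)^+$ increases the mean of $\phi$ by at most $2a\lambda v+a^2\mathbb E[X^2]+a\lambda$. In both cases we obtain

$$\mathbb E[\phi(V_{k+1})\mid V_k]\le\phi(V_k)-dV_k+a^2\mathbb E[X^2]+2a\lambda .$$

Average over $k$, and use the fact that $\mathbb E[V_k]$ increases to $\mathbb E[W]+a\lambda$. With (10) this gives the bound.

(c) The random walk that defines $W$ has negative drift, so its supremum is attained. It reaches $x+y$ if it first reaches $x$ and afterwards rises by at least $y$ from that position. The claim follows from the strong Markov property. ∎
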